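\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\PA}[1]{\mathrm{PA}(#1)}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}

\title{A Short Proof of Universal Approximation for\\ $G$-Causal Normalizing Flows}
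\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Visentin and Cheridito that $G$-causal normalizing flows are universal approximators under the $G$-causal Wasserstein distance. The approximating layers have constant weights, and their biases are read off the conditional distribution functions of the target. The argument needs no splines, Sobolev estimates or selection theorems, and it covers every structural causal model with finite first moments. We also show that the leak parameter of the activation function must be allowed to depend on the accuracy. Finally, we give a brief proof, without convexity, of the accompanying continuity theorem for causal optimization problems.
\end{abstract}

\section{Introduction}

Synthetic data are useful for an optimization task only if their distribution is close to the true one in a distance that controls the task. For multi-stage problems, the adapted Wasserstein distance plays this role \citep{pflug2012,acciaio2024}. For data generated by a causal model on a directed acyclic graph (DAG) $G$, its counterpart is the $G$-causal Wasserstein distance $W_G$ of \citet{cheridito2025}.

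This led \citet{visentin2025} to introduce $G$-causal normalizing flows, which generate each variable with an increasing neural network whose parameters are computed from the variable's parents. Their universal approximation theorem says that these flows approximate in $W_G$ every causal model with a density, compact support and $C^1$ conditional distribution functions. The proof places the conditional quantile functions in a Sobolev space and approximates them by tensor-product splines. It then converts the splines into networks by solving a linear system, selects the parameters continuously by Michael's theorem, and propagates the errors through two Lipschitz estimates.

In this paper we replace these steps by one identity and one elementary integral. After rounding to a grid of mesh $\delta$, a variable $X_k$ is a constant plus $\delta$ times the number of grid points below it. If $X_k$ is sampled by inverting its conditional distribution function $F_k$ at a uniform variable $U_k$, this reads
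\begin{equation}\label{eq:idea}
X_k\;\approx\; a+\delta\sum_{j=1}^n\ind{X_k>a+j\delta}
\;=\;a+\delta\sum_{j=1}^n\ind{U_k>F_k(a+j\delta\,\mid\, X_{\PA{k}})}.
\end{equation}
The right-hand side is already a network in $U_k$ with positive weights and step activations. The parents enter only through the thresholds, and moving one threshold by $\eta$ costs at most $\delta\eta$ in $L^1$.

Placing steps at the preimages of equally spaced levels is a classical device. It was used for flows by \citet[Section 4 and Lemmas 1--3]{huang2018}, whose argument is the closest to ours. They approximate the transformation uniformly by sigmoidal networks and obtain convergence in distribution for targets with a positive continuous density. We instead integrate over the noise one neuron at a time. This requires no regularity of the quantile function and no control on the order or spacing of the thresholds, and it bounds $W_G$ directly.

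\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the universal approximation theorem of \citet{visentin2025} in about one page, for the same architecture and without their three regularity assumptions (Theorem~\ref{thm:UAP}).
\item We settle the role of the parameter $\alpha$ in their activation function, which their statement leaves unquantified. For a given target and accuracy, every sufficiently small $\alpha$ works. If $\alpha$ is prescribed in advance, the statement is false (Example~\ref{ex:leak}), but one negative weight per layer restores it (Corollary~\ref{cor:leak}).
\item As a complement, we reprove their continuity theorem for $G$-causal optimization problems and remove its convexity assumption (Theorem~\ref{thm:continuity}).
\end{itemize}

\section{Background}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_1:=\Eb\|Z\|$ for a random vector $Z$, and $x_A:=(x_i)_{i\in A}$. The uniform distribution on the unit cube is $\Uc([0,1]^d)$. All functions are Borel, and a function of the empty tuple is a constant. We use the standard \emph{kernel representation}: every probability kernel $\kappa(\cdot\mid x)$ to a Euclidean space is the law of $\phi(x,\xi)$ for some function $\phi$ and $\xi\sim\Uc([0,1])$ \citep[Lemma 4.22]{kallenberg2021}.

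\subsection{Structural causal models}

Fix a DAG $G$ on $V=\{1,\dots,d\}$, numbered so that $i<j$ for every edge $(i,j)$. The set of parents of a vertex $k$ is $\PA{k}$.

\begin{definition}[$G$-compatible distribution]
A distribution $\mu$ on $\Rb^d$ is $G$-compatible if it is the law of a structural causal model (SCM), that is, of a vector $X$ with $X_k=f_k(X_{\PA{k}},U_k)$ for some functions $f_k$ and independent noises $U_1,\dots,U_d$. The $G$-compatible distributions with finite first moments form the set $\Pc_{G,1}(\Rb^d)$.
\end{definition}

An equivalent condition is $\mu(dx)=\prod_k\mu(dx_k\mid x_{\PA{k}})$ \citep[Remark 3.2]{cheridito2025}. Let $F_k(\cdot\mid x)$ be the distribution function of the $k$-th kernel and $F_k^{-1}(u\mid x):=\inf\{t:F_k(t\mid x)\ge u\}$. By right-continuity,
\begin{equation}\label{eq:quantile}
F_k^{-1}(u\mid x)>t\iff u>F_k(t\mid x),\qquad u\in(0,1).
\end{equation}

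\subsection{$G$-causal Wasserstein distance}

\begin{definition}[$G$-bicausal couplings and $W_G$]\label{def:WG}
A coupling of $\mu,\nu\in\Pc_{G,1}(\Rb^d)$ is $G$-causal if it is the law of a pair $(X,Y)$ with
\[
Y_k=\psi_k(X_k,X_{\PA{k}},Y_{\PA{k}},\xi_k),\qquad k=1,\dots,d,
\]
where $X,\xi_1,\dots,\xi_d$ are independent. It is $G$-bicausal if the law of $(Y,X)$ is $G$-causal as well. The distance $W_G(\mu,\nu)$ is the infimum of $\|X-Y\|_1$ over all $G$-bicausal couplings.
\end{definition}

The triangle inequality can fail for $W_G$ \citep{cheridito2025}. We never use it, since all our approximations take place in $L^1$ on a single probability space.

\subsection{Multilayer perceptrons}

Fix a locally essentially bounded activation $\sigma:\Rb\to\Rb$ that is not almost everywhere equal to a polynomial and whose set of discontinuities has a closure of measure zero (ReLU, for instance). Let $\MLP$ be the class of networks $x\mapsto A\sigma(Wx+b)+c$. Any larger class would do as well. The following classical result, which the original proof also relies on, is our only input from approximation theory.

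\begin{theorem}[{\citealp[Theorem 1]{leshno1993}}]\label{thm:leshno}
For every continuous $f:\Rb^m\to\Rb$, compact $K\subseteq\Rb^m$ and $\eta>0$, there is an $r\in\MLP$ with $|f-r|\le\eta$ Lebesgue-almost everywhere on $K$.
\end{theorem}

\section{Universal approximation by $G$-causal normalizing flows}

We recall the architecture of \citet[Section 4]{visentin2025}. Their activation function depends on a number $\alpha\in(0,1)$, which we call the \emph{leak}. They define it as a difference of two leaky ReLUs; written out, it is
\begin{equation}\label{eq:rho}
\rho_\alpha(z)=\begin{cases}z,&|z|\le1,\\ \sgn(z)\bigl(1+\frac{\alpha}{2}(|z|-1)\bigr),&|z|>1.\end{cases}
\end{equation}
For $\theta=(w^{(1)},b^{(1)},w^{(2)},b^{(2)})\in\Theta(n):=\Rb_{>0}^n\times\Rb^n\times\Rb_{>0}^n\times\Rb$, the network
\[
g_\alpha(u;\theta):=\sum_{j=1}^n w_j^{(2)}\rho_\alpha\bigl(w_j^{(1)}u+b_j^{(1)}\bigr)+b^{(2)}
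\]
is piecewise linear and strictly increasing in $u$.

\begin{definition}[$G$-causal normalizing flow]
A $G$-causal normalizing flow with leak $\alpha$ is a map $\hat T=\hat T^{(d)}\circ\dots\circ\hat T^{(1)}$ whose $k$-th layer replaces $x_k$ by $g_\alpha(x_k;\theta_k(x_{\PA{k}}))$ and keeps the other coordinates. Here $\theta_k\in\MLP$, the \emph{hypernetwork}, takes values in $\Theta(n)$ for some $n$.
\end{definition}

For $U\sim\Uc([0,1]^d)$, the output $Y=\hat T(U)$ is thus the SCM
\begin{equation}\label{eq:flow}
Y_k=g_\alpha\bigl(U_k;\theta_k(Y_{\PA{k}})\bigr),\qquad k=1,\dots,d.
\end{equation}
By induction on $k$, the vector $(Y_1,\dots,Y_k)$ is almost surely bounded and has a density. Indeed, $\theta_k$ is locally essentially bounded, and given the earlier coordinates, $Y_k$ is a strictly increasing piecewise linear function of a uniform variable. The layers may be given a common width $n$, because a neuron can be split into two copies with half the outer weight.

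\begin{theorem}[Universal approximation]\label{thm:UAP}
Let $\mu\in\Pc_{G,1}(\Rb^d)$. For every $\varepsilon>0$ there is a $G$-causal normalizing flow $\hat T$ with
\[
W_G\bigl(\mu,\hat T_\#\Uc([0,1]^d)\bigr)\le\varepsilon .
\]
Such a flow exists for every sufficiently small leak $\alpha$, and it can be chosen so that only the biases $b^{(1)}$ depend on the parents.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{proof:UAP}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:UAP} contains \citet[Theorem 4.4]{visentin2025}, where $\mu$ is also assumed to be absolutely continuous and compactly supported, with $F_k\in C^1$. We keep the first step of their proof, which drives the target and the flow with the same noise. Their Lemmas A.2--A.6, the spline approximation theorem and Michael's theorem are replaced by \eqref{eq:idea} and Lemma~\ref{lem:neuron}.
\end{remark}

We count the leak, like the width, among the parameters of the flow. The next example shows that the original theorem must be read in this way too. For $\theta\in\Theta(n)$, put $M:=\sum_j w_j^{(1)}w_j^{(2)}$.

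\begin{example}[A prescribed leak prevents approximation]\label{ex:leak}
Let $\mu_0$ have the continuous density $(1-\bigl|2|x|-3\bigr|)_+$, which consists of two triangles over $[-2,-1]$ and $[1,2]$. For any $G$, the product $\mu=\mu_0^{\otimes d}$ satisfies all the assumptions of the original theorem. We claim that every flow with leak $\alpha$ satisfies
\[
W_G\bigl(\mu,\hat T_\#\Uc([0,1]^d)\bigr)\ge\alpha/32 .
\]
Vertex $1$ has no parents, so $Y_1=g(U_1)$ for a single network $g=g_\alpha(\cdot\,;\theta)$. Now $W_G$ is at least the ordinary Wasserstein distance between the first marginals. That distance is $D:=\int_0^1|q-g|\,du$, where $q$ is the quantile function of $\mu_0$. We may assume $D\le\frac12$. All slopes of $g$ lie in $[\alpha M/2,M]$ and $\int_0^1|q|\,du=\frac32$, so
\[
\frac{\alpha M}{8}\le\int_0^{1/2}\bigl(g(u+\tfrac12)-g(u)\bigr)\,du\le\int_0^1|g|\,du\le2 .
\]
Hence $g$ is $(16/\alpha)$-Lipschitz, whereas $q$ jumps from $-1$ to $1$ at $\frac12$. Therefore $|q(u)-g(u)|\ge1-\frac{16}{\alpha}|u-\frac12|$ for all $u>\frac12$ if $g(\frac12)\le0$, and for all $u<\frac12$ otherwise. Integrating over an interval of length $\alpha/16$ adjacent to $\frac12$ gives $D\ge\alpha/32$.
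\end{example}

This obstruction is not visible in \citet[Lemma A.4]{visentin2025}, where the outer weights solve a linear system and their signs are not checked. If signs are unconstrained, the version with a prescribed leak also follows from Theorem~\ref{thm:UAP}.

\begin{corollary}[Prescribed leak]\label{cor:leak}
The approximation in Theorem~\ref{thm:UAP} can be achieved with any prescribed $\alpha\in(0,1)$ if one outer weight in each layer may be negative. The networks remain strictly increasing on $\Rb$.
\end{corollary}

\begin{proof}
Take a flow from Theorem~\ref{thm:UAP} with leak $\beta<\alpha$, and put $c:=(\alpha-\beta)/(2-\alpha)$. Comparing slopes gives $\rho_\beta(z)=(1+c)\rho_\alpha(z)-cz$, so that
\begin{multline*}
g_\beta(u;\theta)+cM\bigl(u-\rho_\alpha(u)\bigr)\\
=(1+c)\sum_j w_j^{(2)}\rho_\alpha\bigl(w_j^{(1)}u+b_j^{(1)}\bigr)-cM\rho_\alpha(u)+b^{(2)}-c\sum_j w_j^{(2)}b_j^{(1)} .
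\end{multline*}
The left-hand side is strictly increasing and equals $g_\beta(u;\theta)$ on $[0,1]$. The right-hand side is a network with leak $\alpha$. Only $b^{(1)}$ depends on the parents, and the new parameters are affine in $b^{(1)}$, so they are again computed by an MLP.
\end{proof}

\section{Continuity of optimization in structural causal models}

Approximation in $W_G$ matters because it controls optimal values. Fix a target set $T\subseteq V$, and let $\PA{T}$ be the set of vertices outside $T$ with a child in $T$.

\begin{assumption}\label{ass:quotient}
Contracting $T$ to a single vertex turns $G$ into a DAG. In other words, no directed path leaves $T$ and later returns to it.
\end{assumption}

\begin{definition}[Value of a $G$-causal optimization problem]
For a loss $Q:\Rb^{|T|}\times\Rb^{|T|}\to\overline{\Rb}$, set
\[
\Vc(\mu):=\inf_{h:\Rb^{|\PA{T}|}\to\Rb^{|T|}}\Eb^\mu\bigl[Q(X_T,h(X_{\PA{T}}))\bigr],
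\]
where an expectation is $+\infty$ if the positive part of its argument is not integrable.
\end{definition}

\begin{theorem}[Continuity without convexity]\label{thm:continuity}
Suppose that Assumption~\ref{ass:quotient} holds and that $Q(x,v)\le Q(x',v)+L\|x-x'\|$ for all $x,x',v$. Then
\[
\Vc(\mu)\le\Vc(\nu)+L\,W_G(\mu,\nu)\qquad\text{for all }\mu,\nu\in\Pc_{G,1}(\Rb^d).
\]
In particular, by symmetry, $\Vc$ is continuous under $W_G$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{proof:continuity}.
\end{proof}

\begin{remark}
This contains \citet[Theorem 3.7]{visentin2025}. Their local Lipschitz condition with a single constant $L$ implies ours, as one sees by subdividing a segment. Following \citet{acciaio2024}, they average a control over the coupling and apply Jensen's inequality, which requires $Q$ to be convex in the control. We freeze the randomness of the coupling instead, using the familiar fact that randomized controls do no better than deterministic ones.
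\end{remark}

\appendix

\section{Auxiliary results}

The first lemma is used without proof by \citet{visentin2025} and also follows from \citet[Corollary 3.5]{cheridito2025}. We include a direct argument for completeness.

\begin{lemma}[Shared noise]\label{lem:noise}
Let $X_k=f_k(X_{\PA{k}},U_k)$ and $Y_k=\tilde f_k(Y_{\PA{k}},U_k)$ be two SCMs driven by the same $U\sim\Uc([0,1]^d)$. Then the law of $(X,Y)$ is $G$-bicausal.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$. Given $(X_i,U_i)_{i<k}$, the law of $(X_k,U_k)$ depends only on $X_{\PA{k}}$. Disintegrate it as $\mu(dx_k\mid x_{\PA{k}})\,\kappa_k(du_k\mid x_k,x_{\PA{k}})$. Then $(X,U)$ has law $\mu(dx)\prod_k\kappa_k(du_k\mid x_k,x_{\PA{k}})$. By the kernel representation, it can be realized with $U_k=\phi_k(X_k,X_{\PA{k}},\xi_k)$, where $X,\xi_1,\dots,\xi_d$ are independent. Substituting this into the equation for $Y_k$ shows that the coupling is $G$-causal. Now exchange $X$ and $Y$.
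\end{proof}

\begin{lemma}[One neuron approximates one step]\label{lem:neuron}
Let $s_\alpha(z):=\frac12+\frac12\rho_\alpha(z/\sqrt\alpha)$. For all $p\in[0,1]$ and $r\in\Rb$,
\[
\int_0^1\bigl|\ind{u>p}-s_\alpha(u-r)\bigr|\,du\le2\bigl(|p-r|+\sqrt\alpha\bigr).
\]
\end{lemma}

\begin{proof}
Replacing $\ind{u>p}$ by $\ind{u>r}$ changes the integral by at most $|p-r|$. By \eqref{eq:rho},
\[
\bigl|\ind{z>0}-s_\alpha(z)\bigr|\le\tfrac12\ind{|z|\le\sqrt\alpha}+\tfrac14\sqrt\alpha\,|z| .
\]
Put $z=u-r$ and use $|u-r|\le1+|p-r|$. The integral in the lemma is then at most $|p-r|+\sqrt\alpha+\frac14\sqrt\alpha\,(1+|p-r|)$, and the claim follows since $\alpha<1$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:UAP}}\label{proof:UAP}

\begin{proof}
Let $U\sim\Uc([0,1]^d)$ and define $X_k:=F_k^{-1}(U_k\mid X_{\PA{k}})$ recursively. This is the inverse of the transform of \citet{rosenblatt1952}, and $X\sim\mu$ because $\mu$ is the product of its kernels. We construct a flow $\hat T_\alpha$ with leak $\alpha$ for each $\alpha\in(0,1)$, such that $Y^\alpha:=\hat T_\alpha(U)$ converges to $X$ in $L^1$ as $\alpha\to0$. By \eqref{eq:flow} and Lemma~\ref{lem:noise}, this proves the theorem.

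We proceed layer by layer. Suppose that the first $k-1$ layers have been chosen for all $\alpha$, with $Y_i^\alpha\to X_i$ in $L^1$ for $i<k$. Write $P:=\PA{k}$. Let $e(\alpha)$ be the infimum of $\|X_k-Y_k^\alpha\|_1$ over all $k$-th layers with leak $\alpha$ in which only $b^{(1)}$ depends on the parents. It suffices to show that $e(\alpha)\to0$, since we can then choose a layer with error at most $e(\alpha)+\alpha$. Fix $\eta>0$.

\medskip\noindent\textbf{Step 1: rounding.} For $a\in\Rb$, $\delta>0$ and $n\ge1$, put $p_j(x):=F_k(a+j\delta\mid x)$. By \eqref{eq:quantile}, almost surely
\[
Z:=a+\delta\sum_{j=1}^n\ind{X_k>a+j\delta}=a+\delta\sum_{j=1}^n\ind{U_k>p_j(X_P)} .
\]
The variable $Z$ is within $\delta$ of the projection of $X_k$ onto $[a,a+n\delta]$. Since $X_k$ is integrable, we can fix $a,\delta,n$ such that $\|X_k-Z\|_1\le\eta$.

\medskip\noindent\textbf{Step 2: thresholds.} Bounded continuous functions are dense in $L^1$ of any Borel probability measure on $\Rb^{|P|}$. Choose such functions $f_j$ with $\|p_j(X_P)-f_j(X_P)\|_1\le\eta/(n\delta)$. (Under the original assumptions, simply take $f_j=p_j$.) Since $Y_P^\alpha$ is bounded and has a density, Theorem~\ref{thm:leshno} gives $r_j^\alpha\in\MLP$ with $\|f_j(Y_P^\alpha)-r_j^\alpha(Y_P^\alpha)\|_1\le\alpha$. If $P=\emptyset$, take the constants $r_j^\alpha=f_j=p_j$. By the induction hypothesis and bounded convergence, $f_j(Y_P^\alpha)\to f_j(X_P)$ in $L^1$. Therefore
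\begin{equation}\label{eq:thresholds}
\limsup_{\alpha\to0}\bigl\|p_j(X_P)-r_j^\alpha(Y_P^\alpha)\bigr\|_1\le\frac{\eta}{n\delta}.
\end{equation}

\medskip\noindent\textbf{Step 3: the layer.} The variable
\[
Z^\alpha:=a+\delta\sum_{j=1}^n s_\alpha\bigl(U_k-r_j^\alpha(Y_P^\alpha)\bigr)
\]
is the output of an admissible $k$-th layer, namely the one with parameters
\[
w_j^{(1)}=\frac1{\sqrt\alpha},\qquad b_j^{(1)}=-\frac{r_j^\alpha(x_P)}{\sqrt\alpha},\qquad w_j^{(2)}=\frac\delta2,\qquad b^{(2)}=a+\frac{n\delta}2 .
\]
The noise $U_k$ is independent of $(X_P,Y_P^\alpha)$, which is a function of $U_1,\dots,U_{k-1}$. Conditioning on this pair and applying Lemma~\ref{lem:neuron} to each summand of $Z-Z^\alpha$ gives
\[
e(\alpha)\le\|X_k-Z\|_1+\|Z-Z^\alpha\|_1
\le\eta+2\delta\sum_{j=1}^n\Bigl(\bigl\|p_j(X_P)-r_j^\alpha(Y_P^\alpha)\bigr\|_1+\sqrt\alpha\Bigr).
\]
By \eqref{eq:thresholds}, $\limsup_{\alpha\to0}e(\alpha)\le3\eta$. Since $\eta$ was arbitrary, $e(\alpha)\to0$.
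\end{proof}

\subsection{Proof of Theorem~\ref{thm:continuity}}\label{proof:continuity}

\begin{proof}
Write $P:=\PA{T}$, and let $A\supseteq P$ be the set of vertices outside $T$ from which a directed path leads into $T$. By Assumption~\ref{ass:quotient}, all parents of vertices in $A$ lie in $A$. In an SCM for $\mu$, the vector $X_A$ is therefore a function of the noises $U_A$, while $X_T$ is a function of $(X_P,U_T)$. Hence $X_T\indep X_A\mid X_P$ under $\mu$.

Take a $G$-bicausal coupling of $\mu$ and $\nu$, realized by $(X,Y,\xi)$ as in Definition~\ref{def:WG}. Then $Y_P$ is a function of $(X_A,\xi)$, and $\xi$ is independent of $X$, so $X_T\indep Y_P\mid X_P$. Applying the kernel representation to the law of $Y_P$ given $X_P$, we find that $(X_T,Y_P)$ has the same law as $(X_T,\phi(X_P,\zeta))$, with $\zeta$ uniform and independent of $X$.

Let $h$ satisfy $\Eb[Q(Y_T,h(Y_P))]<+\infty$. For each fixed $z$, the map $h(\phi(\cdot,z))$ is admissible in the definition of $\Vc(\mu)$. Thus
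\begin{align*}
\Vc(\mu)&\le\int_0^1\Eb\bigl[Q\bigl(X_T,h(\phi(X_P,z))\bigr)\bigr]\,dz
=\Eb\bigl[Q(X_T,h(Y_P))\bigr]\\
&\le\Eb\bigl[Q(Y_T,h(Y_P))\bigr]+L\|X-Y\|_1 .
\end{align*}
Fubini's theorem applies because the Lipschitz bound makes the positive part of $Q(X_T,h(Y_P))$ integrable. Taking the infimum over $h$ and over the coupling completes the proof.
\end{proof}

\end{document}
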